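# Finite Error Bounds and the Exact Noise Floor of LightTune Under Arbitrary Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** LightTune, due to Ali and Penna, fine-tunes a deployed network by a forward-forward step whenever its prediction error reaches a threshold $\delta$. Its convergence theorem asserts that the frequency of such errors over $N$ rounds is $O(1/N+\sqrt{D_{\rm KL}/N})$. We show that this theorem is false, and we prove a replacement for the same update rule, with hard negative sampling and all layers trained. The replacement applies to every ReLU network after a padding that preserves its predictions. It also applies, without padding, to wide Gaussian-initialized networks with two labels. On any stream with a margin, the total number of errors is finite, so the rate is $O(1/N)$ however large the distribution shift. Independence, bounded iterates and a gradient lower bound are not assumed. For noisy labels, we determine the limiting error frequency under a mild regularity condition: it is the probability that two independent labels of the same input differ by at least $\delta$. Lower bounds accompany both results.

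## I. Introduction

A model trained offline often meets different data after deployment, and a wireless modem can rarely afford backpropagation or a replay buffer to correct it. Ali and Penna [1] address this with LightTune, which takes one layer-local forward-forward (FF) step after each large prediction error. Every such error triggers an update, so the error frequency measures both accuracy and computational cost.

The main theorem of [1] states that this frequency tends to zero. Its proof shows that an update lowers the loss on the current sample, and then adds up these decreases. However, the next update can undo the progress on that sample. This paper gives conditions under which progress does accumulate.

**Contributions.**

1) We disprove Theorem 1 of [1] and its two corollaries. Our example satisfies all their assumptions and has neither noise nor shift. The claimed bound is $0$, while the error probability is $1/2$ in every round.

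2) We prove a bound on the total number of errors that holds for arbitrary streams and every depth. If a correction $w$ to the offline goodness achieves margin $\gamma$, a suitably deployed network makes at most $2\|w\|^2/\gamma^2$ errors. This removes the $\sqrt{D_{\rm KL}/N}$ term. It also gives pointwise convergence under shift, which [1] claims only without shift.

3) For noisy labels, we bound the error frequency from above and below and identify its limit. With two labels, no deterministic error-triggered learner has a smaller worst-case limit.

**Organization.** Section II reviews LightTune and earlier work. Section III gives the counterexample and the two deployments. Section IV states the convergence results, Section V applies them to block error rate prediction, and Section VI concludes. The proofs are in the appendices.

## II. Background and Related Work

### A. The LightTune Algorithm

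Features $x$ lie in a compact set $\mathcal B\subset\mathbb R^d$, and labels lie in a set $\mathcal Y\subset\mathbb R$ of size $C\ge2$. The network input is $z=(x,y)\in\mathcal Z=\mathcal B\times\mathcal Y$, with $\|z\|\le B_z$. Write $\sigma(a)=\max(a,0)$, and let $\tilde h$ denote $h$ with a coordinate $1$ appended.

- **Inference.** Set $h_0=z$ and $h_l=\sigma(\Theta_l\tilde h_{l-1})\in\mathbb R^{M_l}$ for $1\le l\le L$. The goodness is $G(z)=\|h_L(z)\|^2$. The prediction $\hat y^{(t)}$ maximizes $G(x^{(t)},\cdot)$, with ties broken by a fixed order on $\mathcal Y$.
- **Trigger.** When the true label $y_+^{(t)}$ arrives, set $e^{(t)}=|\hat y^{(t)}-y_+^{(t)}|$. Round $t$ is an *error* if $e^{(t)}\ge\delta$, where $\delta>0$. Only errors cause updates.
- **Samples.** An update uses $z^+=(x^{(t)},y_+^{(t)})$ and $z^-=(x^{(t)},\hat y^{(t)})$. This is the hard negative sampling of [1]. For $C=2$ it coincides with uniform negative sampling.
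- **Update.** Fix $T>0$. Up to an additive constant, the loss of layer $l$ is $\mathcal L_l=M_l^{-1}\sum_j\sum_\pm(h_l(z^\pm)[j]^2-T\mp2)^2$. All layers simultaneously take the stochastic gradient descent (SGD) step

$$
\Theta_l\leftarrow\Theta_l-\frac{4\alpha_f}{M_l}\sum_\pm a_\pm\big(h_l(z^\pm)\big)\,\tilde h_{l-1}(z^\pm)^\top,\qquad a_\pm(h)=h^3-(T\pm2)h, \tag{1}
$$

where $a_\pm$ acts entrywise. We write

$$
I_t=\mathbf 1\{e^{(t)}\ge\delta\},\qquad E_N=\sum_{t\le N}I_t,\qquad P_N=\frac1N\sum_{t\le N}\Pr(e^{(t)}\ge\delta).
$$

Theorem 1 of [1] makes four assumptions:

- (A1) The network is a ReLU multilayer perceptron.
- (A2) The inputs and the iterates are bounded.
- (A3) The offline and online data are i.i.d. from $\mathcal D_1$ and $\mathcal D_2$, respectively.
- (A4) At every error, the expected squared norm of the last-layer gradient is at least $\gamma_2>0$.

Let $B_h$ bound the activation norms and $B_{\mathcal L}$ the loss, and put $\rho_L=8(3B_h^2+T+2)(B_h+1)^2/M_L$. The claim is that, for $\alpha_f<1/\rho_L$,

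$$
P_N\le\frac{2\big(\mathbb E_{\mathcal D_1}\mathcal L_L(\theta^{(1)})-\inf_\theta\mathbb E_{\mathcal D_2}\mathcal L_L(\theta)\big)}{\alpha_f\gamma_2N}+\frac{2B_{\mathcal L}}{\alpha_f\gamma_2}\sqrt{\frac{2D_{\rm KL}(\mathcal D_2\|\mathcal D_1)}{N}}. \tag{2}
$$

### B. Related Work

1) **FF Theory.** Hinton [2] introduced FF and noted that, without normalization, a layer can inherit the goodness of its predecessor. We quantify this effect and use it. Apart from [1], the closest convergence result is by Wu, Liu and Chen [3]. For scaled residual networks with a well-conditioned Gram matrix, they bound the layer losses by a geometrically decaying term plus a plateau. Yousefiramandi [4] studies gradient attenuation under cumulative goodness. Neither paper bounds the number of online prediction errors.

2) **Kernel Regime.** Linearizing training around the initial weights is a standard method [5], [6], and it gives online guarantees for backpropagation [7], [8]. Those arguments use the gradient of the network output, which (1) does not follow. Our kernels $k_l$ are the arc-cosine kernels of [9].

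3) **Perceptron Bounds.** Our potential argument is Novikoff's [10], in its multiclass and hinge-loss forms [11], [12]. Gelfand et al. [13] derive moment matching from bounds on perceptron weights, and our noise analysis uses that idea. Probability matching by simple networks was observed in [14]. For exact classification, our limit equals the nearest-neighbor risk of Cover and Hart [15].

4) **Network Transformations.** Function-preserving widening appears in [16], and class-specific goodness units appear in [17]. Our padding draws on both ideas.

**Our Work.** The quadratic loss contains a term that acts in the same way on positive and negative samples, and this term does not become negligible at small learning rates. We give two mechanisms that remove its effect on predictions while every layer keeps training. To our knowledge, this yields the first valid error bound for LightTune.

## III. Proposed Deployments

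### A. Why the Deployed Weights Matter

**Theorem 1 (Failure of the Original Bound).** *Let $L=1$, $M_1\ge2$, $T=9$, $\mathcal Y=\{\pm1\}$ and $\delta\le2$. Under $\mathcal D_1=\mathcal D_2$, let $x$ be uniform on $\{\pm1\}$ and let $y_+=x$. Start from the global minimizer of the offline loss, which is unique. For every $\alpha_f<1/\rho_L$, assumptions (A1)–(A4) hold and the right side of (2) is $0$. Yet $\Pr(e^{(t)}\ge\delta)=1/2$ for every $t$.*

The architecture can represent this target, through $G=\sigma(x+y)^2+\sigma(-x-y)^2$. The gap in [1] is in Step 4 of the proof, which treats $\theta^{(t+1)}$ as independent of the sample used to compute it.

Some further hypothesis is therefore necessary. We give two alternative conditions on the deployed weights. Each has an integer *update budget* $K\ge1$, which restricts the learning rate and is not enforced at run time. Each also determines an offset $f_0:\mathcal Z\to\mathbb R$ and a map $\phi$ from $\mathcal Z$ into a Hilbert space $\mathcal H$, with

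$$
\|\phi(x,b)-\phi(x,c)\|\le1\quad\text{for all }x\in\mathcal B\text{ and }b,c\in\mathcal Y. \tag{3}
$$

For $w\in\mathcal H$ we write $w(z)=\langle w,\phi(z)\rangle$.

### B. Padded Deployment

Take any ReLU network with $L\ge2$, trained by any method, and call its goodness $G^\circ$. If $L=1$, first append an identity layer. Let $g$ be the smallest distance between two labels. For each label $c$, add:

- two *gates* $\sigma(\pm3(y-c)/g-1)$ to layer $1$;
- one *gate* $\sigma(2s-1)$ to each of the layers $2,\dots,L-1$;
- one *head* $\sigma(\sqrt T(1-s))$ to layer $L$.

Here $s$ is the sum of the outputs of the gates of $c$ in the preceding layer. All other new weights are zero, and all parameters remain trainable. From now on, $h_l$ and $M_l$ refer to the padded network.

If $y=c$, every gate of $c$ has pre-activation $-1$, and the head of $c$ outputs $\sqrt T$. If $y\ne c$, then $s\ge2$ in every layer, and that head has pre-activation at most $-\sqrt T$.

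Fix $\beta>0$ and let $R^2=2\max_z\|\tilde h_{L-1}(z)\|^2$. Multiply the weights and biases of the original last-layer neurons by

$$
\lambda=(16T\alpha_fR^2\beta/M_L)^{1/2}.
$$

The deployed goodness is $T+\lambda^2G^\circ$, so every prediction is preserved. With $\mathbf e_y\in\mathbb R^C$ the basis vector of label $y$, set

$$
\phi(x,y)=\mathbf e_y\otimes\tilde h_{L-1}(x,y)/R,\qquad f_0=\beta G^\circ,
$$

where the activations are those at deployment. We require

$$
0<\alpha_f\le c_{\rm P}/K^2. \tag{4}
$$

The constant $c_{\rm P}>0$ depends only on the offline network, $\mathcal Z$, $T$ and $\beta$.

### C. Wide Deployment

Let $\mathcal Y=\{\pm1\}$, $L\ge2$ and $M_1=\dots=M_L=M$. Initialize $\Theta_1$ with independent $N(0,2)$ entries. For $l\ge2$, use zero biases and a weight matrix $W_l$ with independent $N(0,2/M)$ entries, as in [18]. Offline training consists of any $n_0\ge0$ steps of (1), each on a pair $z^\pm=(x,\pm y)$.

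All offline and online features are assumed to lie in a finite set $\mathcal X\subset\mathcal B$ that is independent of the initialization. This can be the set of all quantized feature vectors, which allows adaptive streams of infinite length. It can also be the set of features in an independently drawn finite sample.

Put $\bar K=K+n_0$ and $\ell=\ln(2M|\mathcal X|/\zeta)$, where $\zeta\in(0,1/2]$. We require

$$
\frac1{c_{\rm W}}\sqrt{\frac{\bar K\ell}{M}}\le\alpha_f\le\frac{c_{\rm W}}{\bar K^2\ell^3}. \tag{5}
$$

The constant $c_{\rm W}\in(0,1)$ depends only on $L$, $T$ and $B_z$. The range (5) is nonempty when $M\ge c_{\rm W}^{-4}\bar K^5\ell^7$.

Let $k_0(z,z')=\tilde z^\top\tilde z'$. For a centered Gaussian process $U_l$ with covariance $2k_{l-1}$, let $k_l(z,z')=\mathbb E[\sigma(U_l(z))\sigma(U_l(z'))]$. Define

$$
\kappa=\sum_{l=2}^Lk_lk_{l-1},\qquad R^2=2(L-1)(B_z^2+1)^2.
$$

Let $\phi$ be the canonical feature map of the kernel $\kappa/R^2$. Then (3) holds, because $\kappa\ge0$ and $k_l(z,z)=\|\tilde z\|^2$. The offset $f_0$ is the sum of $\phi(z^+)-\phi(z^-)$ over the offline steps.

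## IV. Convergence of LightTune

### A. Definitions and Assumptions

Maxima over empty sets are $0$.

**Definition 1 (Margin and Hinge Loss).** A function $f$ has *margin $\gamma$* on the stream if $f(x^{(t)},y_+^{(t)})-f(x^{(t)},b)\ge\gamma$ for all $t$ and all labels $b$ with $|b-y_+^{(t)}|\ge\delta$. Its hinge loss is

$$
H_N(f)=\sum_{t\le N}\ \max_{b:\,|b-y_+^{(t)}|\ge\delta}\sigma\big(2-f(x^{(t)},y_+^{(t)})+f(x^{(t)},b)\big).
$$

The next assumption is used only for the results on noise. It allows dependent features, including features chosen in a closed loop.

**Assumption 1 (Label Law).** Given the deployed weights, the past samples and $x^{(t)}$, the label $y_+^{(t)}$ has law $p(\cdot\mid x^{(t)})$.

For fixed $x$, write $p_c=p(c\mid x)$ and $A_{bc}=\mathbf 1\{|b-c|\ge\delta\}$. Then $\mu_b=\sum_cA_{bc}p_c$ is the error probability of the prediction $b$.

**Definition 2 (Noise Floor).** Let $\mathcal S=\{b:p_b\mu_b>0\}$, and set

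$$
r(x)=\frac{\sum_{b\in\mathcal S}p_b\mu_b}{\sum_{b\in\mathcal S}p_b},
$$

with $r(x)=0$ if $\mathcal S$ is empty. The law $p$ is *regular* if, for every $x$, either $\min_b\mu_b>0$ or $r(x)=0$.

For a regular law, $r(x)=\Pr(|Y-Y'|\ge\delta\mid x)$, where $Y$ and $Y'$ are independent draws from $p(\cdot\mid x)$. Every law is regular when $C=2$, and also when $\delta$ is at most the smallest label gap.

**Definition 3 (Residual).** For $f:\mathcal Z\to\mathbb R$, let

$$
(Qf)_b=\sum_cA_{bc}p_c\big(f(x,c)-f(x,b)\big),\qquad \varepsilon_f(x)=\max_{b:\,\mu_b>0}\big|\mu_b-r(x)-(Qf)_b\big|.
$$

### B. Preliminary Lemmas

The first lemma describes the goodness of the network as all its layers are trained.

**Lemma 1 (Tracking).** *In either deployment there is a scale $\Lambda>0$ with the following property. Apply (1) to any $k\le K$ pairs $(z_i^+,z_i^-)$, where the two members of a pair share their features. Put $v=\sum_{i\le k}(\phi(z_i^+)-\phi(z_i^-))$. Then there is a function $\chi$ of $x$ alone such that*

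$$
\big|G(x,y)/\Lambda-\chi(x)-f_0(x,y)-v(x,y)\big|\le\tfrac14\quad\text{for all }x,y.
$$

*In the wide deployment, features range over $\mathcal X$, and the statement holds for all such sequences at once with probability at least $1-\zeta$ over the initialization.*

**Lemma 2 (Poisson Equation).** *For every label law there is a measurable $f^*$ with $\varepsilon_{f^*}\equiv0$.*

For the third lemma, fix a dense sequence $(\vartheta_j)$ in $\mathbb R^{d+1}$. To *enrich* an offline network by $m$ features, add the neurons $\sigma(\vartheta_j^\top\tilde x)$, $j\le m$, to layer $1$. Copy them by identity weights up to layer $L-1$, and give them zero weights into layer $L$. This leaves $G^\circ$ unchanged.

**Lemma 3 (Density).** *Every continuous function on $\mathcal Z$ can be approximated uniformly, to any accuracy, by some $w\in\mathcal H$. In the padded deployment this holds after enrichment by sufficiently many features.*

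### C. Convergence Theorem

The argument has three steps. 1) **Potential growth:** by Lemma 1, each error increases $\|v\|^2$ by a bounded amount. 2) **Margin:** a comparator with a margin forces faster growth, so errors must stop. 3) **Noise:** testing $v$ against an approximate solution of the Poisson equation compares the number of errors with the noise floor.

**Theorem 2 (Convergence under Arbitrary Shift).** *Run LightTune from a padded deployment, or from a wide deployment on the event of Lemma 1.*

*(a) For every stream, every $N$ and every $u\in\mathcal H$,*

$$
E_N\le\tfrac12\|u\|^2+H_N(f_0+u), \tag{6}
$$

*provided that the right side is smaller than $K$.*

*(b) Let Assumption 1 hold, let $N\le K$, and fix $w\in\mathcal H$. Define*

$$
\bar r=\frac1N\sum_{t\le N}\mathbb E\,r(x^{(t)}),\qquad \bar\varepsilon=\frac1N\sum_{t\le N}\mathbb E\,\varepsilon_w(x^{(t)}),\qquad D^2=2(1+\Omega)\|w\|^2,
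$$

*where $\Omega=\max_{x,b,c}|f_0(x,b)-f_0(x,c)|$. Then*

$$
P_N-\bar r\le\bar\varepsilon+\frac{D^2}{N}+D\sqrt{\frac{\bar r+\bar\varepsilon}{N}}. \tag{7}
$$

*If $p$ is regular, the same bound holds for $|P_N-\bar r|$.*

**Corollary 1 (Finitely Many Errors).** *Suppose that $G^\circ+w$ has margin $\gamma>0$ almost surely, for a fixed $w\in\mathcal H$. Use a padded deployment with $\beta=2/\gamma$ and $K>2\|w\|^2/\gamma^2$. Then, almost surely, at most $2\|w\|^2/\gamma^2$ errors occur on the entire infinite stream. Consequently,*

$$
P_N\le\frac{2\|w\|^2}{\gamma^2N}\quad\text{for all }N,\qquad \lim_{t\to\infty}\Pr(e^{(t)}\ge\delta)=0.
$$

*The same holds, with $G^\circ$ replaced by $0$, for a wide deployment with $n_0=0$ on the event of Lemma 1.*

The shift enters only through the size of the correction $w$, and the KL divergence may be infinite. By Lemma 3, a suitable $w$ exists whenever the classes occupy disjoint compact sets, after enrichment in the padded case.

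**Corollary 2 (Exact Limit).** *Let the stream be i.i.d. from any $\mathcal D_2$ with a regular label law, independently of the deployment. Put $\mathcal R_\delta=\mathbb E\,r(x)=\Pr(|Y-Y'|\ge\delta)$.*

*(i) Fix an offline network, $\beta$ and $\epsilon>0$. After sufficient enrichment, padded deployments with $K=N$ satisfy $\limsup_N|P_N-\mathcal R_\delta|\le\epsilon$.*

*(ii) Fix the offline pairs. Wide deployments with $K=N$, $\zeta=1/N$ and $\mathcal X$ the set of features that occur satisfy $P_N\to\mathcal R_\delta$.*

No margin is needed here. The limit is zero exactly when $|Y-Y'|<\delta$ almost surely.

### D. Lower Bounds

**Theorem 3 (Sharpness).** *Let $\mathcal Y=\{\pm1\}$ and $\delta\le2$.*

*(i) For every $n$ there are a padded deployment and a family of streams for which Corollary 1 gives the bound $24n$, while every learner makes at least $n/2$ expected errors on one of these streams.*

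*(ii) Consider any deterministic learner whose state changes only at errors. Let $x$ be constant and let $0<p\le1/2$. For every $N$, under one of the two i.i.d. label laws with $\Pr(y_+=1)\in\{p,1-p\}$,*

$$
P_N\ge 2p(1-p)-\frac1N-\frac1{p\sqrt N}.
$$

Part (i) is the usual orthogonal-input construction. In part (ii), both laws have $\mathcal R_\delta=2p(1-p)$, whereas the Bayes error is $p$. The part covers both Adam variants of [1], whose counters advance only at errors. For two labels, changing the optimizer or the architecture therefore cannot lower the worst-case floor.

## V. Application to BLER Prediction

The block error rate (BLER) predictor of [1] has layer sizes $[13,32,32]$, labels $\{0,0.1,\dots,0.9\}$ and $\delta=0.3$. Padding gives sizes $[13,52,42]$, which raises the cost of a forward pass from 1440 to 2860 multiply-accumulate operations. With two labels, the sizes are $[13,36,34]$ and the cost is 1692. The update routine is unchanged and needs no buffer.

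Suppose the measured BLER is rounded to the label grid. Its law is regular if, for each $x$, the possible values span at most $0.2$ or at least $0.5$. Corollary 2 then expresses the update frequency as the probability that two measurements with the same features differ by at least $0.3$. The upper bound (7) holds without regularity.

## VI. Conclusion

The assumptions of [1] do not imply convergence. From suitable deployed weights, however, the same update rule makes finitely many errors under a margin and approaches an explicit floor under noise.

Our guarantees use small learning rates, under which the hidden features move little. In the noisy case the learning rate depends on the horizon, as does the width of a wide deployment. We have not optimized the constants or run simulations. Upper bounds for the Adam variants, and for uniform negative sampling with $C\ge3$, remain open.

## References

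[1] R. E. Ali and F. Penna, "LightTune: Lightweight forward-only online fine-tuning with applications to link adaptation," arXiv:2604.12406, 2026.

[2] G. Hinton, "The forward-forward algorithm: Some preliminary investigations," arXiv:2212.13345, 2022.

[3] Z. Wu, H. Liu and T. Chen, "The price of locality: Why forward-forward underperforms backpropagation?" arXiv:2609.33240, 2026.

[4] A. Yousefiramandi, "Cumulative-goodness free-riding in forward-forward networks: Real, repairable, but not accuracy-dominant," arXiv:2605.06240, 2026.

[5] A. Jacot, F. Gabriel and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," NeurIPS, 2018.

[6] L. Chizat, E. Oyallon and F. Bach, "On lazy training in differentiable programming," NeurIPS, 2019.

[7] Y. Cao and Q. Gu, "Generalization bounds of stochastic gradient descent for wide and deep neural networks," arXiv:1905.13210, 2019.

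[8] Z. Ji and M. Telgarsky, "Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks," arXiv:1909.12292, 2019.

[9] Y. Cho and L. Saul, "Kernel methods for deep learning," NeurIPS, 2009.

[10] A. Novikoff, "On convergence proofs on perceptrons," Symp. Mathematical Theory of Automata, 1962.

[11] K. Crammer and Y. Singer, "Ultraconservative online algorithms for multiclass problems," JMLR, 2003.

[12] M. Mohri and A. Rostamizadeh, "Perceptron mistake bounds," arXiv:1305.0208, 2013.

[13] A. Gelfand, Y. Chen, L. van der Maaten and M. Welling, "On herding and the perceptron cycling theorem," NeurIPS, 2010.

[14] M. Dawson, B. Dupuis, M. Spetch and D. Kelly, "Simple artificial neural networks that match probability and exploit and explore when confronting a multiarmed bandit," IEEE Trans. Neural Networks, 2009.

[15] T. Cover and P. Hart, "Nearest neighbor pattern classification," IEEE Trans. Information Theory, 1967.

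[16] T. Chen, I. Goodfellow and J. Shlens, "Net2Net: Accelerating learning via knowledge transfer," ICLR, 2016.

[17] A. Papachristodoulou et al., "Convolutional channel-wise competitive learning for the forward-forward algorithm," AAAI, 2024.

[18] K. He, X. Zhang, S. Ren and J. Sun, "Delving deep into rectifiers," ICCV, 2015.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] M. Leshno, V. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," Neural Networks, 1993.

[21] N. Aronszajn, "Theory of reproducing kernels," Trans. Amer. Math. Soc., 1950.

## Appendix A. Proof of Theorem 1

1) **Offline minimizer.** The loss separates over neurons. For a neuron $\sigma(w_1x+w_2y+b)$, the expected loss is, up to an additive constant,

$$
J=\tfrac12\sum_{x=\pm1}\big[(h(x,x)^2-11)^2+(h(x,-x)^2-7)^2\big].
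$$

At $(w_1,w_2,b)=(0,0,3)$ we have $J=8$. If $J\le8$, each square is at most $16$. All four pre-activations are then positive, and $b\ge\sqrt7$. With $U=w_1+w_2$ and $V=w_1-w_2$, expansion gives

$$
J=8+2(b^2-9)^2+U^4+(6b^2-22)U^2+V^4+(6b^2-14)V^2.
$$

Hence $(0,0,3)$ is the unique minimizer. Since $\mathcal D_1=\mathcal D_2$, both the loss gap and the divergence in (2) vanish. Also $B_h\ge3$, so $\alpha_f<1/\rho_L$ implies $\eta:=4\alpha_f/M_1<1/1216$.

2) **Invariant region.** The neurons start equal and receive equal updates. Put $m_x=b+xw_1$. We claim that $m_1,m_{-1}\in[2,4]$ and $|w_2|\le1/2$ at all times.

In this region all pre-activations are positive, and $G(x,1)-G(x,-1)=4M_1m_xw_2$. An error at $x$ therefore implies $s:=xw_2\in[-1/2,0]$. With $m=m_x$, define

$$
\begin{aligned}
F_1&=a_+(m+s)+a_-(m-s)=2m^3+6ms^2-18m-4s,\\
F_2&=a_+(m+s)-a_-(m-s)=s(6m^2+2s^2-18)-4m.
\end{aligned}
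$$

The gradient for one neuron is $(4/M_1)(xF_1,xF_2,F_1)$. The update sends $m$ to $m-2\eta F_1$ and $s$ to $s-\eta F_2$, and it fixes $m_{-x}$.

Since $-56\le F_2\le-8$, the new $s$ lies in $[-1/2,1/2]$. Since $\partial F_1/\partial m<80$, the map $m\mapsto m-2\eta F_1$ is increasing on $[2,4]$. Moreover, $F_1<0$ at $m=2$ and $F_1>0$ at $m=4$. The map thus sends $[2,4]$ into itself, which proves the claim.

3) **Conclusion.** Invariance gives (A2). At every error, the squared gradient norm is at least $16F_2^2/M_1\ge1024/M_1$, which gives (A4). Assumptions (A1) and (A3) hold by construction. The prediction is determined by the sign of $w_2$, so it is independent of the new uniform label. It is wrong with probability $1/2$. ∎

## Appendix B. Convergence Analysis

### A. Preliminary Lemmas

**Proof of Lemma 1 for the padded deployment.** Implied constants depend only on the offline network, $\mathcal Z$, $T$ and $\beta$. Put $\eta=4\alpha_f/M_L$, and take $c_{\rm P}$ small enough that $\lambda\le1$.

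1) **Bounded movement.** Let $\xi$ collect all parameters, with those of the original last-layer neurons divided by $\lambda$. Its initial value $\xi_0$ does not depend on $\alpha_f$. Divide the pre-activations of those neurons by $\lambda$ as well. On the ball $\|\xi-\xi_0\|\le1$, all pre-activations are bounded and Lipschitz in $\xi$, uniformly in $z$.

On this ball, one update moves $\xi$ by $O(\alpha_f)$. For the rescaled neurons, this follows from $a_\pm(\lambda h)/\lambda=\lambda^2h^3-(T\pm2)h$. By (4) and induction, the first $K$ updates stay in the ball. Every pre-activation thus stays within $O(\alpha_fK)$ of its initial value.

2) **Persistence of the gates.** For small $c_{\rm P}$, this change is less than $\min(1,\sqrt T)$. On an input with label $c$, the gates of $c$ therefore still output exactly zero, and the head of $c$ is the only active head.

3) **Head updates.** We have $a_\pm(\sqrt T)=\mp2\sqrt T$. Update $i$ therefore adds

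$$
2\sqrt T\eta R\big(\phi(z_i^+)-\phi(z_i^-)\big)+O(\alpha_f^2K)
$$

to the stacked parameter vector of the heads. Their total displacement is $2\sqrt T\eta Rv+O(\alpha_f^2K^2)$.

4) **Goodness.** Consider the head of $y$ on the input $(x,y)$. Its initial parameters involve only its bias and its own gates. By Step 2, they contribute exactly $\sqrt T$ to its current pre-activation. Its displacement has size $O(\alpha_fK)$ and multiplies an input within $O(\alpha_fK)$ of the initial one. Hence its output is

$$
\sqrt T+2\sqrt T\eta R^2v(x,y)+O(\alpha_f^2K^2).
$$

The original neurons contribute $\lambda^2(G^\circ+O(\alpha_fK))$ to the goodness. Put $\Lambda=4T\eta R^2$, so that $\lambda^2=\Lambda\beta$. Then

$$
G/\Lambda=T/\Lambda+\beta G^\circ+v+O(\alpha_fK^2).
$$

By (4), the last term is at most $1/4$ in absolute value when $c_{\rm P}$ is small. ∎

**Proof of Lemma 1 for the wide deployment.** Implied constants depend only on $L$, $T$ and $B_z$. For vectors in $\mathbb R^M$, write $\langle a,b\rangle_M=a^\top b/M$ and $|a|_M^2=\langle a,a\rangle_M$. Set

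$$
\eta=4\alpha_f,\qquad \tau=\eta\bar K\ell^{3/2},\qquad \nu=\ell^{5/2}/\sqrt M,
$$

and let $j_l(z,z')=\mathbb E[\sigma(U_l(z))\sigma(U_l(z'))^3]$. By (5), both $\ell\tau$ and $\nu$ are $O(c_{\rm W})$, and $\nu\le\ell^2\alpha_f$.

A *list* $\omega$ is a sequence of at most $\bar K$ pairs $z_i^\pm=(x_i,\pm y_i)$ with $x_i\in\mathcal X$. Let $h_l^\omega$ be the activations after applying (1) along $\omega$, starting from the Gaussian initialization. Let $h_l$ be the initial activations.

1) **Concentration.** With probability at least $1-\zeta$, the following hold for all lists and all $z,z'\in\mathcal X\times\mathcal Y$. Statements involving $W_l$ are for $l\ge2$.

- (C1) $\|W_l\|_{\rm op}=O(1)$, $\ \|h_l(z)\|_\infty=O(\sqrt\ell)$, and $|h_1(z)|_M^2=\|\tilde z\|^2+O(\sqrt{\ell/M})$.
- (C2) $\langle h_l(z),h_l(z')\rangle_M=k_l(z,z')+O(\nu)$ and $\langle h_l(z),h_l(z')^3\rangle_M=j_l(z,z')+O(\nu)$.
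- (C3) $|\sigma(W_lh_{l-1}^\omega(z))|_M^2=\big(1+O(\sqrt{\bar K\ell/M})\big)\,|h_{l-1}^\omega(z)|_M^2$.
- (C4) $\|W_l(h_{l-1}^\omega(z)-h_{l-1}(z))\|_\infty=O(\sqrt{\bar K\ell})\,|h_{l-1}^\omega(z)-h_{l-1}(z)|_M$.

We use the Gaussian tail bound and the inequalities of Hoeffding and Bernstein. We also use that an $M\times M$ standard Gaussian matrix has norm at most $3\sqrt M$, except with probability $2e^{-M/2}$. All four are in [19]. The last gives the operator norm bound, and Bernstein's inequality gives the final claim of (C1).

We prove the sup-norm bound and (C2) by induction on $l$. Condition on the lower layers. The pairs of pre-activations at $z,z'$ are then i.i.d. Gaussian across neurons, with covariance within $O(\nu)$ of that given by $2k_{l-1}$. The Gaussian tail bound gives the sup-norm estimate. Truncate the products in (C2) at $O(\ell^2)$, which changes their means by $O(1/M)$. Hoeffding's inequality then places their averages within $O(\nu)$ of the conditional means.

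For standard deviations $s_1,s_2$ and correlation $\varrho$, these means have the form $s_1s_2^mJ_m(\varrho)$, with $m\in\{1,3\}$. Gaussian integration by parts bounds $J_m'$, because $\sigma$ and $\sigma^3$ have derivatives that are square integrable under the Gaussian law. The variances are bounded above and away from zero. The means are therefore Lipschitz in the covariance, which completes the induction. There are at most $e^{2\ell}$ pairs $(z,z')$. Each failure probability can be made at most $e^{-a\ell}$ for any fixed $a$, so a union bound applies.

For (C3) and (C4) we use locality. *For a fixed list, $h_{l-1}^\omega$ depends only on the initial weights of layers $1,\dots,l-1$, and is therefore independent of $W_l$.* For any vector $h$ independent of $W_l$, the entries of $W_lh$ are conditionally i.i.d. $N(0,2|h|_M^2)$. Bernstein's inequality gives (C3), and the Gaussian tail bound gives (C4), each with failure probability at most $e^{-a\bar K\ell}$. There are at most $e^{3\bar K\ell}$ choices of $(\omega,z)$, so a union bound applies again. In particular, it covers the list that the trigger selects.

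2) **Bounded movement.** Let $\omega_i$ consist of the first $i-1$ pairs of $\omega$. By (1), the pre-activation of layer $l\ge2$ is $W_lh_{l-1}^\omega(z)+d_l^\omega(z)$, where

$$
d_l^\omega(z)=-\eta\sum_i\sum_\pm a_\pm\big(h_l^{\omega_i}(z_i^\pm)\big)\,\frac{\tilde h_{l-1}^{\omega_i}(z_i^\pm)^\top\tilde h_{l-1}^\omega(z)}{M}. \tag{8}
$$

For $l=1$, the pre-activation is its initial value plus $d_1^\omega(z)$.

We show that $\|h_l^\omega(z)-h_l(z)\|_\infty\le1$ for all $z$, by induction on the length of $\omega$ and then on $l$. The induction hypothesis, (C1) and (C2) bound the entries of $a_\pm$ in (8) by $O(\ell^{3/2})$, and the fraction by $O(1)$. This applies to every layer $m\le l$. The operator norm bound then gives

$$
\|d_m^\omega(z)\|_\infty=O(\tau),\qquad |h_m^\omega(z)-h_m(z)|_M=O(\tau)\qquad(m\le l). \tag{9}
$$

By (C4), $\|h_l^\omega(z)-h_l(z)\|_\infty=O(\tau\sqrt{\bar K\ell})=O(c_{\rm W})$. This is at most $1$ for small $c_{\rm W}$, which closes the induction.

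3) **Inheritance of goodness.** For real $a$ and $d$, we have $|\sigma(a+d)^2-\sigma(a)^2-2\sigma(a)d|\le d^2$. Together with (C1), (C3) and (9), this gives, for $l\ge2$,

$$
|h_l^\omega(z)|_M^2=|h_{l-1}^\omega(z)|_M^2+2\langle h_l(z),d_l^\omega(z)\rangle_M+O\big(\tau^2+\sqrt{\bar K\ell/M}\big). \tag{10}
$$

In the first layer, the fraction in (8) is $O(1/M)$. Hence $|h_1^\omega(z)|_M^2=\|\tilde z\|^2+O(\sqrt{\ell/M})$.

4) **Contribution of one layer.** On the range of the activations, $a_\pm$ is $O(\ell)$-Lipschitz. By (C2) and (9),

$$
\big\langle h_l(z),a_\pm(h_l^{\omega_i}(z_i^\pm))\big\rangle_M=\big(j_l-(T\pm2)k_l\big)(z,z_i^\pm)+O(\ell\tau+\nu).
$$

For $l\ge2$, the fraction in (8) equals $k_{l-1}(z,z_i^\pm)+O(\tau+\nu)$. Substituting both expressions into (10) costs $O(\eta\bar K(\ell\tau+\nu))=O(\tau^2)$. Put $\Gamma=\sum_{l=2}^L(j_l-Tk_l)k_{l-1}$. Summing (10) over the layers gives

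$$
\begin{aligned}
\frac{G(z)}M={}&\|\tilde z\|^2-2\eta\sum_i\big[\Gamma(z,z_i^+)+\Gamma(z,z_i^-)\big]\\
&+4\eta\sum_i\big[\kappa(z,z_i^+)-\kappa(z,z_i^-)\big]+O\big(\tau^2+\sqrt{\bar K\ell/M}\big).
\end{aligned} \tag{11}
$$

5) **Cancellation.** Flipping the labels of both arguments preserves $k_0$, and hence preserves $\Gamma$. The flip also exchanges $z_i^+$ and $z_i^-$. The right side of the first line of (11) is therefore independent of the label of $z$.

Take $\omega$ to be the offline pairs followed by the online pairs, and put $\Lambda=4\eta MR^2$. After division by $4\eta R^2$, the first line of (11) defines $\chi(x)$, and the sum in the second line becomes $f_0(z)+v(z)$. By (5), the remainder is

$$
O\big(\alpha_f\bar K^2\ell^3+\alpha_f^{-1}\sqrt{\bar K\ell/M}\big)=O(c_{\rm W}).
$$

It is at most $1/4$ in absolute value when $c_{\rm W}$ is small. ∎

**Proof of Lemma 2.** Fix $x$, and write $f_b=f(x,b)$. We must solve $(Qf)_b=\mu_b-r(x)$ for every $b$ with $\mu_b>0$.

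Suppose $\mathcal S$ is nonempty, and call $b,c$ adjacent if $A_{bc}=1$. Each $b\in\mathcal S$ has a neighbor $c$ with $p_c>0$. Every such neighbor lies in $\mathcal S$, since $\mu_c\ge p_b>0$. It follows that $b$ is adjacent to $\min\mathcal S$ or to $\max\mathcal S$, and that these two labels are adjacent. Thus $\mathcal S$ is connected.

After multiplication by $p_b$, the equations for $b\in\mathcal S$ read

$$
\sum_{c\in\mathcal S}A_{bc}p_bp_c(f_c-f_b)=p_b(\mu_b-r(x)).
$$

This is a Laplacian system on a connected weighted graph. Its right side sums to zero by the definition of $r$, so it has a solution. We take the solution of least norm, which is a Borel function of $p$.

Set $f_b=0$ when $\mu_b=0$. Each remaining label has $p_b=0<\mu_b$. Its value $f_b$ occurs only in its own equation, with coefficient $-\mu_b$, so that equation can also be solved. ∎

**Proof of Lemma 3.** Linear combinations of ReLU neurons with biases are dense in the continuous functions on any compact subset of Euclidean space [20]. In the padded deployment, $w(\cdot,c)$ can be any linear combination of the added features, chosen separately for each $c$. This proves the padded case.

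The reproducing kernel space of $k_1$ consists of the functions $z\mapsto\mathbb E[F(\vartheta)\sigma(\vartheta^\top\tilde z)]$, where $\vartheta\sim N(0,2I)$ and $F\in L^2$. Concentrating $F$ near a point approximates any single neuron uniformly, so this space is dense. The space of a product of kernels contains the products of their functions, and the space of a sum contains that of each summand [21]. Hence $\mathcal H$ contains $f\cdot k_2(\cdot,z_0)$ for a fixed $z_0$ and every $f$ in the space of $k_1$. The factor $k_2(\cdot,z_0)$ is continuous, and it is strictly positive because $k_1\ge0$. These products are therefore dense. ∎

### B. Convergence Theorem

**Proof of Theorem 2.** Write

$$
\Delta_tf=f(x^{(t)},y_+^{(t)})-f(x^{(t)},\hat y^{(t)}),\qquad v_n=\sum_{t\le n}I_t\,\Delta_t\phi.
$$

1) **Potential growth.** The prediction maximizes $G$, so $\Delta_tG\le0$. If $E_{t-1}\le K$, Lemma 1 gives $\Delta_tf_0+\langle v_{t-1},\Delta_t\phi\rangle\le1/2$. By (3), it follows that $\|v_t\|^2\le\|v_{t-1}\|^2+I_t(2-2\Delta_tf_0)$. Therefore, whenever $E_{n-1}\le K$,

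$$
\|v_n\|^2\le2E_n-2\sum_{t\le n}I_t\Delta_tf_0. \tag{12}
$$

2) **Margin.** Definition 1 gives $\sum_{t\le n}I_t\Delta_t(f_0+u)\ge2E_n-H_n(f_0+u)$. Combining this with (12), we obtain

$$
0\le\|v_n-u\|^2\le2E_n-2\sum_{t\le n}I_t\Delta_t(f_0+u)+\|u\|^2\le-2E_n+2H_n(f_0+u)+\|u\|^2.
$$

If the $K$-th error occurred at a time $n\le N$, this would give $K\le\frac12\|u\|^2+H_N(f_0+u)$, contrary to the hypothesis. Hence $E_N<K$, and taking $n=N$ proves (a).

3) **Noise.** Let $N\le K$. Then (12) gives $\|v_N\|^2\le2(1+\Omega)E_N$. By the Cauchy–Schwarz and Jensen inequalities,

$$
\frac1N\Big|\mathbb E\sum_{t\le N}I_t\Delta_tw\Big|=\frac{|\mathbb E\langle w,v_N\rangle|}{N}\le D\sqrt{P_N/N}. \tag{13}
$$

Condition on the past and on $x^{(t)}$, which determine $b=\hat y^{(t)}$. By Assumption 1, the conditional mean of $I_t(1-\Delta_tw)$ is $\mu_b-(Qw)_b$. If $\mu_b>0$, this is within $\varepsilon_w(x^{(t)})$ of $r(x^{(t)})$. If $\mu_b=0$, it equals $0$, which is at most $r(x^{(t)})$, with equality when $p$ is regular. Averaging over $t$ and using (13) gives

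$$
P_N-\bar r\le\bar\varepsilon+D\sqrt{P_N/N}. \tag{14}
$$

For regular $p$, the same bound holds for $|P_N-\bar r|$. Solving the quadratic inequality (14) yields $\sqrt{P_N}\le\sqrt{\bar r+\bar\varepsilon}+D/\sqrt N$. Substituting this into the right side of (14) proves (b). ∎

**Proof of Corollary 1.** Take $u=2w/\gamma$. Then $f_0+u$ has margin $2$, so its hinge loss is zero, and (6) gives $E_N\le2\|w\|^2/\gamma^2$ for every $N$. Taking expectations gives the bound on $P_N$. It also shows that $\sum_t\Pr(e^{(t)}\ge\delta)$ converges, so the terms tend to zero. ∎

**Proof of Corollary 2.** Let $f^*$ be as in Lemma 2. Let $f_B(x,\cdot)$ equal $f^*(x,\cdot)$ when $\max_c|f^*(x,c)|\le B$, and $0$ otherwise. Its residual is $0$ in the first case and at most $1$ in the second. Hence $\mathbb E\varepsilon_{f_B}(x)\to0$ as $B\to\infty$. Moreover,

$$
\varepsilon_w(x)\le\varepsilon_{f_B}(x)+2\max_c|w(x,c)-f_B(x,c)|.
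$$

Continuous functions are dense in $L^1$ of the law of $x$. By Lemma 3, for every $\epsilon>0$ there is therefore a $w$, independent of $N$, with $\mathbb E\varepsilon_w(x)\le\epsilon$.

In (i), neither $\phi$ nor $f_0$ depends on $N$, so Theorem 2(b) gives the claim.

In (ii), condition on the $N$ feature vectors. The labels remain independent with laws $p(\cdot\mid x^{(t)})$, and the initialization satisfies Lemma 1 with probability at least $1-1/N$. We have $\Omega\le n_0$ and $\varepsilon_w\le1+\|w\|$. Apply Theorem 2(b) on that event, and then average over the features and the initialization. This gives $|P_N-\mathcal R_\delta|\le\epsilon+O(N^{-1/2})+1/N$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

### C. Lower Bounds

**Proof of Theorem 3.** (i) Present the basis vectors $\mathbf e_1,\dots,\mathbf e_n$ of $\mathbb R^n$ with independent uniform labels $y_i$. Every learner makes $n/2$ errors in expectation, so it makes at least that many for some labeling. Take the offline network with $L=2$, $h_1=\sigma(x)$ and $G^\circ=0$. After padding, exactly one gate is active on each input, with output $2$. Thus $\|\tilde h_1\|^2=6$ and $R^2=12$. The vector $w=\gamma R\sum_i\mathbf e_{y_i}\otimes\mathbf e_i$ has margin $\gamma$, and $2\|w\|^2/\gamma^2=24n$.

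(ii) With two labels, the label seen at an error is determined by the prediction. The learner's prediction after $i$ errors is therefore a fixed label, the same under both laws. The waiting times between errors are independent geometric variables. Each has mean $1/p$ under one law and $1/(1-p)$ under the other.

Let $k=\lfloor2p(1-p)N\rfloor$, and let $t_k$ be the time of the $k$-th error. The means of $t_k$ under the two laws add up to $k/(p(1-p))\le2N$. Choose a law under which $\mathbb Et_k\le N$. We have $\operatorname{Var}t_k\le N/p^2$ and $E_N\ge k-\sigma(t_k-N)$. Hence

$$
\mathbb EE_N\ge k-\sqrt{\operatorname{Var}t_k}\ge2p(1-p)N-1-\sqrt N/p.
$$

Dividing by $N$ completes the proof. ∎
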